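\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\stmt}[1]{\par\medskip\textsc{#1.}}
\newcommand{\done}{~$\Box$\par\medskip}
\begin{document}

\title{Unshuffling with one union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unshuffling brings the chunks of noisy messages into a common order. Huntsman's recovery theorem says that for two chunks this can be done with error exponentially small in the number of messages. We prove it with a single union bound. The original statement overlooks some degenerate templates: we show that recovery is impossible for these, and our proof covers all the others. We also give a complete proof of the informally stated theorem for $M$ chunks over $q$ symbols, relaxing its condition $M^3 \ll 2q$ to $M^2 \ll q$.
\end{abstract}

\begin{IEEEkeywords}
format reverse engineering, unshuffling, exact recovery, synchronization
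\end{IEEEkeywords}

\section{\label{sec:intro}Introduction}

Messages in a type-length-value format may list the same chunks in different orders. An analyst who wants to find the conserved bytes of an undocumented format must first undo these reorderings. Huntsman \cite{Huntsman} called this task \emph{unshuffling} and modeled it with a template in which some loci are conserved and the rest are redrawn at random in each message.

The main recovery theorem of \cite[\S II-C]{Huntsman} concerns two chunks over $q>2$ symbols. It says that the noisy loci, the shuffled messages, and the shift can all be found with error exponentially small in the number of messages. The proof there, which is the only one we know, computes two probabilities exactly by means of case tables and Stirling numbers and estimates their difference. It then uses a third lemma, conditioned on the success of the first stage, and a variant of the rearrangement inequality.

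We keep Huntsman's idea of reading the answer from two-valued rows of the data matrix, but replace all of this analysis by one observation: \emph{noise takes at least three values}. A union bound shows that this holds throughout the matrix with high probability, and recovery is then deterministic. The exponential rate is the one in \cite{Huntsman}.

The statement itself needs a correction. A random template of fixed length is constant with positive probability, and then no method can tell which messages were shuffled. We therefore prove the theorem for each template satisfying two conditions, and show that both conditions are necessary and that they fail with probability exponentially small in the template length.

The whole proof is in \S\ref{sec:N} and \S\ref{sec:pi}, and \S\ref{sec:remarks} justifies the two conditions. The remainder is supplementary: \S\ref{sec:M} treats $M$ chunks, \S\ref{sec:sync} discusses related problems, Appendix~\ref{sec:perm} supplies a count for \S\ref{sec:M}, and Appendix~\ref{sec:binary} covers $q=2$ and improves the rate.

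\section{\label{sec:two}2-unshuffling}

\subsection{Problem}

Write $[L]:=\{1,\dots,L\}$, and call the elements of $\mathbb{Z}/q\mathbb{Z}$ \emph{symbols}. The model has a template $x\in(\mathbb{Z}/q\mathbb{Z})^L$, a set $\mathcal{L}\subset[L]$ of $\lambda L$ \emph{noisy} loci, and a set $\mathcal{N}\subset[N]$ of $\nu N$ shuffled messages. These are independent and uniformly random, with $0\le\lambda<1$ and $0<\nu\le 1/2$. Exchanging chunks of lengths $L_1$ and $L-L_1$ gives the nontrivial cyclic shift $\pi(\ell)\equiv\ell+L_1 \pmod L$. Define the \emph{pattern} $a$ by
\begin{equation}
a_\ell:=\begin{cases} x_\ell, & \ell\notin\mathcal{L}\\ *, & \ell\in\mathcal{L}.\end{cases}
\end{equation}
Patterns are compared as ordinary words, so $*$ equals itself and nothing else. To \emph{sample} a pattern, replace its stars by independent uniform symbols.

We observe an $L\times N$ matrix $A$. Its columns are independent samples, of $a\circ\pi$ for $n\in\mathcal{N}$ and of $a$ for $n\notin\mathcal{N}$. This is the additive model of \cite{Huntsman}, because a symbol plus uniform noise is uniform. The task is to determine $\mathcal{L}$, $\mathcal{N}$, and $\pi$ from $A$.\footnote{If $\nu=1/2$, the triples $(a,\mathcal{N},\pi)$ and $(a\circ\pi,[N]\setminus\mathcal{N},\pi^{-1})$ describe the same data, and recovery is understood up to this exchange.}

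Our two conditions are \emph{separation} and \emph{primitivity}:
\begin{itemize}
\item[(S)] for some $\ell$, $a_\ell$ and $a_{\pi(\ell)}$ are two different symbols;
\item[(P)] no nontrivial cyclic shift fixes $a$.
\end{itemize}
In the next two subsections, fix any such $a$ and any $\mathcal{N}$, and let $q>2$.

\subsection{\label{sec:N}Finding $\mathcal{N}$}

A \emph{class} consists of all the columns with a given chunk order. There are $K=2$ classes, each of size at least $\nu N$. (We keep the letter $K$ for use in \S\ref{sec:M}.) A \emph{segment} is the restriction of a row of $A$ to a class. Exactly $K\lambda L$ segments come from stars. We call these \emph{noisy}; all others are constant.

\stmt{Lemma 1}
For $1\le s<q$, the probability that some noisy segment takes at most $s$ values is at most
\begin{equation}
\label{eq:union}
K\lambda L\binom{q}{s}(s/q)^{\nu N}.
\end{equation}

\textsc{Proof.}
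A given noisy segment stays within a given set of $s$ symbols with probability at most $(s/q)^{\nu N}$. Sum over segments and sets.\done

Suppose from now on that every noisy segment takes at least three values. A two-valued row then has no noisy segment, so it is constant on each class, and its level sets are exactly the two classes. By (S), a two-valued row exists. Its smaller level set is $\mathcal{N}$.\footnote{In particular, a row is two-valued with the wrong level sets with probability $O((2/q)^{\nu N})$. This is the theorem of \cite[\S II-B]{Huntsman}.}

\subsection{\label{sec:pi}Finding $\pi$}

The \emph{consensus} of a nonempty set of columns is the pattern that has their common symbol in each row where they all agree, and $*$ elsewhere. No noisy segment is constant, so the consensus of $[N]\setminus\mathcal{N}$ is $a$ and that of $\mathcal{N}$ is $a\circ\pi$. The stars of the first give $\mathcal{L}$. By (P), $\pi$ is the only cyclic shift taking the first to the second. Lemma 1 with $K=s=2$ thus yields

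\stmt{Theorem 1}
Let $q>2$. For every pattern satisfying (S) and (P), this procedure recovers $\mathcal{L}$, $\mathcal{N}$, and $\pi$ with probability at least
\begin{equation}
1-\lambda L\,q(q-1)\,(2/q)^{\nu N}.
\end{equation}
For fixed $q$, $L$, $\lambda$, and $\nu$, the error therefore decays exponentially in $N$.\done

The procedure uses $O(LN+L^2)$ comparisons and needs no knowledge of $\lambda$ or $\nu$.

\subsection{\label{sec:remarks}Remarks}

Theorem 1 omits no pattern for which recovery is possible.

\stmt{Proposition 1}
\begin{enumerate}
\item If (S) fails, then any estimator finds the random set $\mathcal{N}$ with probability tending to $0$ as $N\to\infty$, even if it is told $a$, $\pi$, and $\nu$.
\item If (S) holds and (P) fails, then a second nontrivial shift gives $A$ the same distribution as $\pi$ does.
\item For random $x$ and $\mathcal{L}$, the probability that (S) or (P) fails is at most $L^2e^{-(1-\lambda)^2L/6}$.
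\end{enumerate}

\textsc{Proof.}
1) Some tuple $v$ is a possible sample of both $a$ and $a\circ\pi$. Each column equals $v$ with probability $q^{-\lambda L}$, so the number of copies of $v$ in each class tends to infinity in probability. Exchanging copies between the classes shows that the number of $\nu N$-sets compatible with $A$ does too. Every such set gives $A$ the same probability $q^{-\lambda LN}$, so given $A$, the set $\mathcal{N}$ is uniform among them.

2) If a nontrivial shift $\rho$ fixes $a$, then $a\circ\rho\circ\pi=a\circ\pi$. This differs from $a$ by (S), so $\rho\circ\pi$ is the required shift.

3) A nontrivial shift $\rho$ has no fixed points, so its cycles contain at least $L/3$ disjoint pairs $\{\ell,\rho(\ell)\}$. Suppose first that loci are noisy independently with probability $\lambda$. Each pair then independently holds two different symbols with probability at least $(1-\lambda)^2/2$, so the probability that none does is at most $e^{-(1-\lambda)^2L/6}$. Conditioning on $|\mathcal{L}|=\lambda L$, the likeliest of $L+1$ values, costs a factor of at most $L+1$. Now sum over the $L-1$ shifts. If every shift has a pair with two different symbols, then (S) and (P) both hold.\done

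A constant template violates (S) and has probability $q^{1-L}$. Hence the success probability \emph{averaged} over $x$ cannot tend to one for fixed $L$, and the theorem of \cite{Huntsman} has to be read conditionally on the template. The averaged error is at most the sum of the error bounds in Theorem 1 and part 3).

\section{\label{sec:M}$M$-unshuffling}

\subsection{Problem}

Now let $2\le M\le q$, and divide the pattern into \emph{blocks} $a=u_1\cdots u_M$ of lengths $L_1,\dots,L_M$. Column $n$ is a sample of $u_{\sigma(1)}\cdots u_{\sigma(M)}$, where $\sigma=\Pi(n)\in S_M$. Let $K$ be the number of orders that occur, and let $\nu N$ be the size of the smallest of their classes. Lemma 1 applies unchanged.

Call the first locus of a block its \emph{head}. In the \emph{restricted prefix} problem, no head is noisy. In the \emph{distinguished prefix} problem, $x$ is also conditioned to have distinct symbols at the heads. We fix any admissible $\mathcal{L}$ and any $\Pi$, and take probabilities over $x$ and the noise. Let $c\ge1$ be the least number of conserved (i.e., not noisy) loci in a block.

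The numbering of the blocks cannot be observed, so we use column 1 as a reference. To \emph{unshuffle perfectly} is to find from $A$ and $M$, for every column, the permutation that sends each entry to the row occupied by its locus in column 1. These permutations reveal every cut except those between two blocks that always travel together. If there are no such blocks, they determine the lengths and $\Pi$ up to numbering.

In \cite[\S III-B]{Huntsman} it is stated informally that perfect unshuffling succeeds with high probability for restricted prefixes when $M^3\ll 2q$, and for distinguished prefixes with any $M$. The support given is a birthday estimate for the first row. Our proof is longer than that sketch, since it must also locate the blocks and exclude false alignments.

\subsection{Solving the restricted prefix $M$-unshuffling problem}

As in \cite{Huntsman}, we begin with the birthday bound: two heads share a symbol with probability at most $\binom{M}{2}/q$. Conditioning on the contrary gives the distinguished prefix problem, which we consider from here on.

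\stmt{Lemma 2}
If every noisy segment takes at least $M$ values, then the classes and their patterns can be computed from $A$ and $M$.

\textsc{Proof.}
Group the columns by their first entry. For $\ell=2,\dots,L$ in turn, split each group on which row $\ell$ takes fewer than $M$ values into the level sets of that row. Such a group contains no noisy segment of row $\ell$, so no class is ever split.

We claim that after step $\ell$, the columns of a group draw their first $\ell$ entries from the same loci. This holds for $\ell=1$. For $\ell>1$, either all columns of the group continue the same block in row $\ell$, or each begins one of at most $M-1$ unused blocks. In the latter case the group is split according to which head appears. This proves the claim, so the final groups are the classes. As $M\ge2$, the consensus of each class is its pattern.\done

Next, cut the pattern of column 1 into $M$ \emph{pieces} that begin with distinct symbols and can be reordered to form each of the other patterns. The blocks provide one such cutting, so a search through at most $L^{M-1}$ candidates finds one. We unshuffle by moving its pieces, and will show that with high probability every such cutting gives the right answer.

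Fix a cutting and an order $\sigma$ that occurs. Let $w$ and $w'$ list the loci in the order of column 1 and in the order $\sigma$, respectively. Matching the pieces of $w$ with those of $w'$ defines a permutation $\phi$ of the loci with $a\circ\phi=a$. The class of $\sigma$ is unshuffled correctly exactly when $\phi$ is the identity.

A noisy locus lies in the same block and the same piece as the last conserved locus before it, and so is fixed by $\phi$ whenever that locus is. We may therefore delete the noisy loci from all lists, blocks, and pieces. Let $F$ be the set of remaining loci that $\phi$ moves.

\stmt{Lemma 3}
$F$ meets each block in a (possibly empty) prefix. If $F\ne\varnothing$, then $F$ contains a whole block, so $|F|\ge c$.

\textsc{Proof.}
We claim that $\phi$ fixes a locus $i$ whenever it fixes the immediate predecessors of $i$ in $w$ and $w'$, where these exist.

If $i$ begins a piece in both lists, those two pieces begin with the same symbol, so they are matched and $\phi(i)=i$. Otherwise, exchanging $w$ with $w'$ and $\phi$ with $\phi^{-1}$ if necessary, we may assume that $i$ shares a piece of $w$ with its predecessor $j$. Then $\phi(i)$ follows $\phi(j)=j$ in $w'$. So $i$ and $\phi(i)$ are the successors of $j$ in the two lists, and are either equal or both heads. Heads carry distinct symbols and $x_{\phi(i)}=x_i$, so $\phi(i)=i$ in either case.

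Within a block the two predecessors coincide, so everything after a fixed locus is fixed. This gives the first assertion. If $F$ contains no whole block, then the last locus of every block is fixed. By the claim every head is fixed, and hence $F=\varnothing$.\done

Lemma 3 leaves few possibilities for $\phi$. By Appendix~\ref{sec:perm}, those with $|F|=f$, over all cuttings and orders, lie in a family of size at most $(f+M)^{\min(f,4M)}$ that does not depend on $x$.

A given permutation moving $f$ conserved loci preserves $x$ with probability at most $q^{-f/2}$. To see this, condition on the symbols at the heads. Then $x$ cannot be constant on a cycle containing two heads. On any other cycle of length $t\ge2$ it is constant with probability $q^{1-t}\le q^{-t/2}$, independently of the other cycles. So the probability that some cutting gives a wrong answer is at most
\begin{equation}
\label{eq:delta}
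\delta:=\sum_{f\ge\max(2,c)}(f+M)^{\min(f,4M)}\,q^{-f/2}.
\end{equation}

This is the tail of a convergent series, so for each $M$ we have $\delta\to0$ as $c\to\infty$, uniformly in $q$. Moreover, $(f+M)^{\min(f,4M)}\le(5M)^f$. This is clear for $f\le4M$, and follows for larger $f$ because $f^{-1}\log(f+M)$ decreases. Hence for $q\ge100M^2$,
\begin{equation}
\delta\le\sum_{f\ge2}(5M/\sqrt q)^f\le 50M^2/q.
\end{equation}
For smaller $q$, an error bound of $100M^2/q$ holds trivially. Together with Lemmas 1 and 2, this gives

\stmt{Theorem 2}
Let $\varepsilon$ be the quantity \eqref{eq:union} with $s=M-1$, which decays exponentially in $N$. Perfect unshuffling fails with probability at most
\begin{itemize}
\item $\varepsilon+100M^2/q$ for restricted prefixes, whatever the block lengths;
\item $\varepsilon+\delta$ for distinguished prefixes, where for any $M$ we have $\delta\to0$ as $c\to\infty$.~$\Box$
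\end{itemize}
\medskip

The limit $c\to\infty$ corresponds to the standing assumption $L_m\gg1$ of \cite{Huntsman}. Indeed, let $\mathcal{L}$ be uniform among sets avoiding the heads, fix $M$ and $\lambda<1$, and let $\min_m L_m\to\infty$. The number of conserved loci after the head of block $m$ is hypergeometric, with mean asymptotic to $(1-\lambda)L_m$ and variance at most its mean. So $c\to\infty$ in probability.

Some such assumption is needed when $q$ is bounded: for $M=2$, $\lambda=0$, and $x=0101\cdots01$, all odd $L_1$ give the same data. Note also that Theorem 2 concerns the procedure above. We make no claim about the weighted alignment heuristic used in the experiments of \cite{Huntsman}.

\section{\label{sec:sync}Synchronization and related problems}

As \cite{Huntsman} explains, unshuffling is a synchronization problem akin to multireference alignment \cite{BCSZ}. Error exponents for the Boolean version of the latter appear in \cite{APS}. There the noise affects every locus, and the goal is to recover the signal rather than each shift. Here the conserved loci are exact, which is why one row can classify all the columns.

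For $q=2$, a random column is drawn from a mixture of subcubes. Such mixtures are learned in total variation in \cite{CM}, by a method that also conditions on coordinates and recurses, as Lemma 2 does. Taking a consensus is the classical way to learn a conjunction from positive examples \cite{Valiant}.

The cuttings of \S\ref{sec:M} are common string partitions (see, e.g., \cite{BK}) whose pieces have distinct first letters. Such families of words are called \emph{marked}. The idea that a match between two marked families has a forced continuation, which underlies Lemma 3, comes from work on the Post correspondence problem \cite{HHW}. No result of these papers is assumed in our proofs.

\appendices

\section{\label{sec:perm}Permutations}

We count the permutations $\phi$ of \S\ref{sec:M} with $|F|=f$ in two ways, neither of which refers to $x$.

By Lemma 3, $F$ is specified by $M$ prefix lengths that sum to $f$. Since $\phi$ permutes $F$, the number of possibilities is at most
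\begin{equation}
\binom{f+M-1}{f}f!\le(f+M)^f.
\end{equation}

Alternatively, $\phi$ is determined by four items: the prefix lengths, the numbers of elements of $F$ in the $M$ pieces of $w$, the order $\sigma$ of the blocks in $w'$, and the order $\tau$ of the pieces in $w'$. To reconstruct it, list $F$ in the order of $w$, cut this list into runs of the given sizes, and reorder the runs by $\tau$. Because $\phi(F)=F$, the map $\phi$ sends the resulting list term by term to $F$ listed in the order of $w'$. Each item has at most $(f+M)^M$ values, so there are at most $(f+M)^{4M}$ possibilities.

\section{\label{sec:binary}Binary alphabets}

The case $q=2$ of 2-unshuffling is left without an estimate in \cite{Huntsman}. One extra test handles it and also improves the rate for $q>2$. We use a two-valued row only if the consensus patterns of its two level sets are cyclic shifts of each other.

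\stmt{Proposition 2}
Under (S) and (P), the modified procedure fails with probability at most $L^2q^3\theta^{\nu N}$, where $\theta=3/4$ for $q=2$ and $\theta=1/q$ for $q>2$.

\textsc{Proof.}
By Lemma 1, outside an event of probability at most $2Lq^{1-\nu N}\le Lq^3\theta^{\nu N}$, no noisy segment is constant. Then any two-valued row without noisy segments passes the test and gives the right answer, and (S) supplies such a row.

Suppose a two-valued row $r$ has exactly one noisy segment. One level set contains a whole class, so its consensus has at least $\lambda L$ stars. The other lies within the class on which row $r$ is noisy, and its consensus has no star at $r$, so it has fewer than $\lambda L$ stars. The row fails the test.

Finally, suppose a row $r$ with two noisy segments passes the test, with values $y$ and $y'$. Its two consensus patterns are rearrangements of each other that differ at $r$, so they also differ at some $\ell\ne r$. One of them, say that for $y$, has a symbol $z$ at $\ell$. Thus every column satisfies
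\begin{equation}
\label{eq:pair}
A_{rn}=y'\quad\text{or}\quad(A_{rn},A_{\ell n})=(y,z).
\end{equation}
Row $\ell$ is not identically $z$, so the pattern of some class does not have $z$ at $\ell$.

There are at most $L(L-1)q^3$ tuples $(r,\ell,y,y',z)$ of this kind. For a fixed tuple, \eqref{eq:pair} has probability at most $(q+1)/q^2$ for each column in that class, and at most $2/q$ for each column in the other. It therefore holds for all columns with probability at most $(2(q+1)/q^3)^{\nu N}\le\theta^{\nu N}$. Summing over tuples completes the proof.\done

\end{document}
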